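# The topology of time-scaled control parametrization with a continuous inequality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control parametrization with variable switching times replaces an optimal control problem with a state-control constraint by a nonconvex program in the heights and durations of $p$ pieces. We ask what shape the feasible set and the sublevel sets of this program have. We assume $C^1$ data, bounded trajectories, a pointwise constraint qualification, and a small upper bound on the durations that is independent of $p$. First, we determine the homotopy type of the feasible set. It is a polyhedral product and is $(p-m-1)$-connected, where $m$ is the least number of pieces that the bound allows. Next, we compare sublevel sets. Every homotopy or homology class of the original problem appears in the program once the level is raised by $O(1/p)$. Every artificial class of degree $k\le p-p_0$, with $p_0$ a constant, disappears once the level is raised by $O(1/(p-k))$. Examples show that the latter order is optimal for each fixed $k$, that the range of degrees is optimal up to an additive constant, and that the bound on the durations cannot be dropped.

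*Key words:* Optimal control, Control parametrization, Time-scaling transformation, Vanishing constraints, Sublevel sets, Homotopy.

## 1 Introduction

When the limits of an actuator depend on the operating point, the control must satisfy an inequality $h(x(t),u(t))\ge0$ at all times. Loxton, Teo, Rehbock, & Yiu (2009) solve such problems with step controls whose heights and durations $\theta_i$ are both optimized. They use the time-scaling transformation of Teo, Jennings, Lee, & Rehbock (1999), and impose the constraint on the $i$th piece in the form $\theta_ih\ge0$. They prove that the globally optimal costs converge, and note that nonconvexity may call for global techniques or several starting points.

The behaviour of a local method depends on the shape of the feasible set and of the sublevel sets of the cost. Two features of this transformation affect that shape. The height of a piece of zero duration is released from the constraint, which may join separate feasible regions. On the other hand, variable durations make even a convex problem nonconvex, which may create new valleys. We therefore ask which topological features of the program belong to the control problem, and which are created by the parametrization.

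The convergence results known to us concern optimal values and stationary points (Polak (1993); Vasudevan, Gonzalez, Bajcsy, & Sastry (2013); Lin, Loxton, & Teo (2014)). Constraints of the form $\theta_ih\ge0$ are called vanishing constraints, and Dorsch, Shikhman, & Stein (2012) give a critical point theory for a single finite-dimensional program with such constraints. Homotopy types of infinite-dimensional trajectory spaces are studied by Dominy & Rabitz (2012) and Boarotto & Lerario (2017).

The closest precedents lie outside control. Broken geodesics model the sublevel sets of the Riemannian energy (Milnor (1963), §16), but that construction needs unique short minimizers. For wide neural networks, Freeman & Bruna (2017) show that sublevel sets are connected up to a small rise in level, by first freeing some of the units. This is an analogue of the degree-zero case below. We know of no corresponding result in all degrees for control parametrization.

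We answer the question under a constraint qualification and a fixed bound on the durations. Theorem 4.1 gives the homotopy type and Betti numbers of the feasible set. Theorems 6.1 and 6.2 compare the sublevel sets with those of the control problem. They require no convexity, and no optimal control need exist. The main step is a version of Carathéodory's theorem for continuous families, in which each dimension of the family uses up only one piece.

## 2 Problem formulation

Consider the system
$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,T],\qquad x(0)=x^0\in\mathbb R^n.$$
Let $\Upsilon\subset\mathbb R^r$ be a compact box, and let $\mathcal U$ be the set of measurable controls with values in $\Upsilon$, with the $L^1$ metric. All our constructions preserve piecewise continuity, so $\mathcal U$ may equally be restricted to piecewise continuous controls. The state is denoted by $x(\cdot|u)$. Define
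$$\mathcal F:=\{u\in\mathcal U: h(x(t|u),u(t))\ge0\text{ for almost all }t\}.$$

**Problem P.** Minimize $J(u):=\Phi(x(T|u))$ over $\mathcal F$.

**Assumption 2.1.** The functions $f$, $h$ and $\Phi$ are of class $C^1$.

**Assumption 2.2.** All trajectories $x(\cdot|u)$, $u\in\mathcal U$, exist on $[0,T]$ and lie in one compact convex set $\Psi$.

**Assumption 2.3.** The set $U_0:=\{w\in\Upsilon:h(x^0,w)\ge0\}$ is nonempty. For each $(x,w)\in\Psi\times\Upsilon$ with $h(x,w)=0$, there is a $w'\in\Upsilon$ with $h_u(x,w)(w'-w)>0$.

Assumption 2.2 follows from the usual linear growth condition. Assumption 2.3 is a Mangasarian–Fromovitz condition in the control. It excludes active pure state constraints, but allows $U_0$ to be disconnected. Gronwall's inequality gives
$$|x(t|u)-x(t|w)|\le C\int_0^t|u-w|,\qquad u,w\in\mathcal U.\tag{2.1}$$

Now fix $\ell>0$ such that $T/\ell$ is not an integer, and put $m:=\lceil T/\ell\rceil$. For $p\ge m$, let
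$$\Theta^p_\ell:=\{\theta\in[0,\ell]^p:\theta_1+\dots+\theta_p=T\}.$$
A pair $z=(\sigma,\theta)\in\Upsilon^p\times\Theta_\ell^p$ has knots $\tau_i=\theta_1+\dots+\theta_i$. It defines the control $u_z$ that equals $\sigma^i$ on $[\tau_{i-1},\tau_i)$. The violation of its $i$th piece is
$$v_i(z):=\max_{\tau_{i-1}\le t\le\tau_i}\max\{-h(x(t|u_z),\sigma^i),0\}.$$
This is a Lipschitz function of $z$, and it is also defined when $\theta_i=0$. Let
$$\Lambda^p_\ell:=\{z:\theta_iv_i(z)=0,\ i=1,\dots,p\}=\{z:u_z\in\mathcal F\},\qquad \mathcal F^p:=\{u_z:z\in\Lambda_\ell^p\}.$$

**Problem $\tilde{\mathbf P}^p_\ell$.** Minimize $J(u_z)$ over $\Lambda_\ell^p$.

This is the program of Loxton et al. (2009), whose feasible set we denote by $\Lambda^p$, with the simple bounds $\theta_i\le\ell$ added. Every control from $\Lambda^p$ belongs to $\mathcal F^{p+m-1}$. We write $\mathcal F(c)$ and $\Lambda^p_\ell(c)$ for the subsets on which the cost is at most $c$.

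All maps below are continuous. Constants $C$ depend only on the problem data and $\ell$, while $C_q$ may also depend on a number of pieces $q$. An *ENR* is a retract of an open subset of a Euclidean space, and $(-1)$-connected means nonempty.

## 3 Restoring feasibility

Our first lemma removes a small violation without introducing new knots.

**Lemma 3.1.** There are $\ell_0,e_0,a,B>0$ and a Lipschitz map $d:\Psi\times\Upsilon\to\mathbb R^r$ with the following property. Let $u\in\mathcal U$, let $0\le e\le e_0$, and let $0=\tau_0\le\dots\le\tau_q=T$ have gaps at most $\ell_0$. Define
$$\lambda_i:=\frac{2e}{a}\exp(B\tau_{i-1}),\qquad\rho_i(w):=w+\lambda_i\,d(x(\tau_{i-1}|u),w),$$
and put $\hat u:=\rho_i\circ u$ on $[\tau_{i-1},\tau_i)$. Then $\rho_i(\Upsilon)\subset\Upsilon$ and $\|\hat u-u\|_\infty\le Ce$. Moreover,
$$h(x(t|\hat u),\rho_i(w))\ge\min\{h(x(t|u),w)+e,\,0\}\tag{3.1}$$
whenever $t\in[\tau_{i-1},\tau_i]$, $w\in\Upsilon$ and $h(x(t|u),w)\ge-e_0$. The same choices work for each system $\dot x=\kappa f(x,u)$, $0\le\kappa\le1$.

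*Proof.* Patch the directions $w'-w$ of Assumption 2.3 with a smooth partition of unity. This gives $d$ and $a>0$ such that $w+d(x,w)\in\Upsilon$ everywhere and $h_ud\ge2a$ on $\{h=0\}$.

For $x,y\in\Psi$ and $w\in\Upsilon$, put $\varphi(\lambda):=h(y,w+\lambda d(x,w))$. By compactness, there is a $b\in(0,1]$ such that $\varphi'(\lambda)\ge a$ whenever $|x-y|\le b$, $0\le\lambda\le b$ and $|\varphi(\lambda)|\le b$. Hence, if $|x-y|\le b$ and $\varphi(0)\ge-b$, then
$$\varphi(\lambda)\ge\min\{\varphi(0)+a\lambda,\,b\},\qquad0\le\lambda\le b.\tag{3.2}$$

Let $t\in[\tau_{i-1},\tau_i]$. By (2.1), replacing $x(t|u)$ with $x(t|\hat u)$ changes $h$ by at most
$$L\sum_{j\le i}\lambda_j(\tau_j-\tau_{j-1})\le L\lambda_i(1/B+\ell_0),$$
where $L>0$ depends only on the data and $d$. Choose $B=4L/a$, and choose $\ell_0\le a/(4L)$ with $\ell_0\max_{\Psi\times\Upsilon}|f|\le b$. Finally, choose $e_0\le b$ so small that always $\lambda_i\le b$ and $a\lambda_i\le2b$. By (3.2), the left side of (3.1) is at least
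$$\min\{h(x(t|u),w)+a\lambda_i,\,b\}-a\lambda_i/2.$$
Since $e\le a\lambda_i/2\le b$, this proves (3.1).

Trajectories of $\kappa f$ are slowed trajectories of $f$. They therefore stay in $\Psi$, and the same estimates apply. $\square$

From now on, we make the following assumption.

**Assumption 3.1.** The bound on the durations satisfies $\ell\le\ell_0$.

If $T<\ell_0$, we may take $\ell>T$, in which case $m=1$ and $\Lambda^p_\ell=\Lambda^p$.

For $z=(\sigma,\theta)$, apply Lemma 3.1 to $u_z$ and the knots of $z$, and set
$$R(z,e):=\big((\rho_1(\sigma^1),\dots,\rho_p(\sigma^p)),\theta\big).$$
Then $R$ is continuous, $R(z,0)=z$, and for each $i$ separately,
$$v_i(z)\le e_0\ \Longrightarrow\ v_i(R(z,e))\le\max\{v_i(z)-e,0\}.\tag{3.3}$$

We also need to delete very short pieces. For $\theta\in\Theta_\ell^q$ and small $\delta\ge0$, put $\bar\theta_i:=\max\{\theta_i-\delta,0\}$ and
$$\operatorname{Tr}(\theta,\delta)_i:=\bar\theta_i+\frac{T-\sum_j\bar\theta_j}{\sum_j\bar\theta_j(\ell-\bar\theta_j)}\,\bar\theta_i(\ell-\bar\theta_i).$$
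Because $T/\ell$ is not an integer, the denominator is bounded away from zero when $\delta$ is small in terms of $q$. For such $\delta$, the map $\operatorname{Tr}$ is continuous and takes values in $\Theta^q_\ell$. It satisfies $|\operatorname{Tr}(\theta,\delta)-\theta|\le C_q\delta$, and its $i$th entry vanishes if $\theta_i\le\delta$.

**Lemma 3.2.** The set $\Lambda^q_\ell$ is a compact ENR.

*Proof.* It is the zero set of $\omega(z):=\max_i\theta_iv_i(z)$ in the polytope $\Upsilon^q\times\Theta_\ell^q$. For small $\omega$, let $z':=(\sigma,\operatorname{Tr}(\theta,\sqrt\omega))$. A piece of positive duration in $z'$ has $\theta_i>\sqrt\omega$. Hence $v_i(z)\le\sqrt\omega$ and $v_i(z')\le C_q\sqrt\omega$. By (3.3), the map $z\mapsto R(z',C_q\sqrt\omega)$ retracts a neighbourhood onto $\Lambda^q_\ell$. $\square$

**Lemma 3.3.** There is a map $S(u,w,s)\in\mathcal F$, defined for $s\in[0,1]$ and $u,w\in\mathcal F$ with $\|u-w\|_1\le1/C$, such that
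$$S(u,w,0)=u,\qquad S(u,w,1)=w,\qquad\|S(u,w,s)-u\|_1\le C\|u-w\|_1.$$
If $u\in\mathcal F^q$ and $w\in\mathcal F^p$, then $S(u,w,s)\in\mathcal F^{p+q+m}$.

*Proof.* The control equal to $w$ on $[0,t)$ and to $u$ on $[t,T]$ violates the constraint by at most $e=C\int_0^t|u-w|$. Apply Lemma 3.1 to it, with this $e$ and the uniform partition into $m$ cells. Let $t$ run from $0$ to $T$, and then decrease $e$ linearly to zero. $\square$

The next lemma is a form of the classical chattering construction.

**Lemma 3.4.** Let $u_1,\dots,u_K\in\mathcal F$ have states $x_1,\dots,x_K$, and let $0<\eta\le1/C$. Let $\mathcal N$ be the simplicial complex of probability vectors $\phi\in\mathbb R^K$ such that $\|x_\alpha-x_\beta\|_\infty\le\eta$ whenever $\phi_\alpha\phi_\beta>0$. Then, for some $q$, there is a map $\mu:\mathcal N\to\mathcal F^q$ such that, whenever $\phi_\beta>0$,
$$|J(\mu(\phi))-J(u_\beta)|\le C\eta,\qquad\|\mu(\phi)-u_\beta\|_1\le C\eta+\sum_\alpha\phi_\alpha\|u_\alpha-u_\beta\|_1.$$

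*Proof.* Take a uniform grid of mesh $\Delta\le\min\{\eta,\ell\}$. Form a step function $w_\alpha$ by sampling $u_\alpha$ once in each cell, at a time where its constraints hold. Averaged over the sampling times, $\|w_\alpha-u_\alpha\|_1$ is at most twice the distance from $u_\alpha$ to its cellwise mean. For small $\Delta$, we can thus arrange that $\|w_\alpha-u_\alpha\|_1\le\eta$ for all $\alpha$.

Divide every cell in the proportions $\phi_1,\dots,\phi_K$, and let $w_\phi$ equal $w_\alpha$ on the $\alpha$th part. Then $\|w_\phi-w_\beta\|_1=\sum_\alpha\phi_\alpha\|w_\alpha-w_\beta\|_1$. If $\phi_\beta>0$, then also
$$\int_0^tf(x_\beta,w_\phi)=\sum_\alpha\phi_\alpha\int_0^tf(x_\alpha,u_\alpha)+O(\eta)=x_\beta(t)-x^0+O(\eta),$$
with constants independent of $K$. Gronwall's inequality gives $\|x(\cdot|w_\phi)-x_\beta\|_\infty\le C\eta$. Consequently, $w_\phi$ violates the constraint by at most $C\eta$. We obtain $\mu(\phi)$ by applying Lemma 3.1 on the grid with $e=C\eta$. $\square$

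## 4 The feasible set

For a pair of spaces $V\subset W$, consider the polyhedral product
$$\mathcal Z^p_m(W,V):=\{\sigma\in W^p:\sigma^i\in V\text{ for at least }m\text{ indices }i\}.$$
We use the following theorem of Smale (1957) and Lacher (1969).

**Lemma 4.1.** A surjective map between compact ENRs whose fibres are contractible polyhedra is a homotopy equivalence.

**Theorem 4.1.** Suppose that Assumptions 2.1–2.3 and 3.1 hold, and let $p\ge m$.

(i) For fixed $\theta\in\Theta^p_\ell$ with positive entries, the set of feasible heights is homotopy equivalent to $U_0^p$.

(ii) The set $\Lambda^p_\ell$ is homotopy equivalent to $\mathcal Z_m^p(\Upsilon,U_0)$, and is $(p-m-1)$-connected.

(iii) Over any field, let $P(t):=\sum_k\dim\tilde H_k(U_0)\,t^k$. Then
$$\sum_k\dim\tilde H_k(\Lambda^p_\ell)\,t^k=t^{p-m}\sum_{i=p-m+1}^p\binom pi\binom{i-1}{p-m}P(t)^i.\tag{4.1}$$

*Proof.* We slow the dynamics down until they stop. For the system $\dot x=\kappa f(x,u)$, let $X_\kappa(e)$ consist of those $z$ whose pieces of positive duration have violation at most $e$. Let $0\le e'\le e\le e_0$. By (3.3), the homotopy $R(\cdot,se)$, $0\le s\le1$, for this system preserves both $X_\kappa(e')$ and $X_\kappa(e)$, and it ends in $X_\kappa(0)$. Thus the inclusion $X_\kappa(e')\subset X_\kappa(e)$ is a homotopy equivalence.

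Put $\epsilon=e_0/3$. The violations depend uniformly continuously on $\kappa$. So, for $|\kappa-\kappa'|$ small,
$$X_\kappa(0)\subset X_{\kappa'}(\epsilon)\subset X_\kappa(2\epsilon)\subset X_{\kappa'}(3\epsilon).$$
Both composites of two consecutive inclusions are homotopy equivalences. The middle inclusion therefore has a left and a right homotopy inverse, and $X_\kappa(0)\simeq X_{\kappa'}(0)$. After finitely many steps,
$$\Lambda^p_\ell=X_1(0)\simeq X_0(0)=\{(\sigma,\theta):\sigma^i\in U_0\text{ whenever }\theta_i>0\}.$$
All these homotopies keep $\theta$ fixed, which proves (i).

The projection $(\sigma,\theta)\mapsto\sigma$ maps $X_0(0)$ onto $\mathcal Z:=\mathcal Z_m^p(\Upsilon,U_0)$, and its fibres are convex polytopes. The domain is an ENR by Lemma 3.2 with $\kappa=0$. By (3.2), the map $w\mapsto w+a^{-1}\max\{-h(x^0,w),0\}\,d(x^0,w)$ retracts a neighbourhood in $\Upsilon$ onto $U_0$. Hence $\mathcal Z$ is a finite union of compact ENRs whose intersections are all ENRs, and so is itself an ENR. Lemma 4.1 gives $\Lambda^p_\ell\simeq\mathcal Z$.

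The remaining computation is standard for polyhedral products (compare Porter (1966) and Bahri, Bendersky, Cohen, & Gitler (2010)). Replace $(\Upsilon,U_0)$ with a homotopy equivalent CW pair $(W,V)$ whose vertices all lie in $V$. A cell of $W^p$ outside $\mathcal Z^p_m(W,V)$ has at least $p-m+1$ factors outside $V$, so its dimension is at least $p-m+1$. Since $W^p$ is contractible, (ii) follows.

Let $\mathbb K$ be the field and put $H:=\tilde H_*(U_0)$. The pair of cellular chain complexes of $(W,V)$ is homotopy equivalent to $(\mathbb K\oplus H\oplus H',\ \mathbb K\oplus H)$. Here $H'$ is a copy of $H$ one degree higher, and the differential maps it identically onto $H$. The homology of $\mathcal Z$ is thus computed by the $p$-fold tensors with at most $p-m$ factors from $H'$.

Split this complex according to the set of positions whose factor is not $\mathbb K$. The empty set contributes $\mathbb K$. A set of $i\ge1$ positions contributes $H^{\otimes i}$, tensored with the part in degrees at most $p-m$ of the exact complex $(\mathbb K\to\mathbb K)^{\otimes i}$. That part has homology only in degree $p-m$, of dimension $\binom{i-1}{p-m}$. Summation gives (4.1). $\square$

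**Remark 4.1.** If $U_0$ has $K$ components, then the feasible set on a fixed grid has $K^p$ components. Variable durations join all of them as soon as $p\ge m+1$. For $m=1$, the set $\Lambda^p$ has the homotopy type of the $p$-fold join of $U_0$.

## 5 Families of step controls

Many parameter vectors describe the same control, and we must choose among them continuously. We use a graph approximation lemma of a known type (Lacher (1969); Kryszewski (1998)). The form needed here is proved in the appendix.

**Lemma 5.1.** Let $(Q,A)$ be a compact polyhedral pair with $\dim Q\le k$, and let $Y$ be a compact ENR. Let $E\subset Q\times Y$ be closed, and suppose that each section $E_\xi$, $\xi\in Q$, is a $(k-1)$-connected polyhedron. Then, for each $\eta>0$, every map $A\to Y$ with graph in $E$ extends to a map $Q\to Y$ with graph within distance $\eta$ of $E$.

**Lemma 5.2.** Let $(Q,A)$ be a compact polyhedral pair. Suppose that $g:Q\to\mathcal F^q$ and $G_0:A\to\Lambda^q_\ell$ satisfy $u_{G_0}=g$ on $A$. Then, for each $\eta>0$, the map $G_0$ extends to $G:Q\to\Lambda_\ell^q$ with $\|u_G-g\|_1\le\eta$ on $Q$.

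*Proof.* By Lemmas 3.2 and 5.1 and uniform continuity, it suffices to show that $E_u:=\{z:u_z=u\}$ is a contractible polyhedron for each $u\in\mathcal F^q$.

Let $D$ be the set of knot vectors with gaps at most $\ell$ that contain every jump time of $u$. Both $E_u$ and $D$ are finite unions of polytopes. The projection $E_u\to D$ is onto. Its fibres are boxes, because only the heights of the pieces of zero duration remain free. By Lemma 4.1, it suffices to contract $D$.

Fix $\tau'\in D$. For $\tau\in D$ and $t\in[0,T]$, define
$$\tau_i(t):=\min\{\tau_i,\max\{\tau_i',t\}\}.$$
This sequence is nondecreasing, runs from $0$ to $T$, and has gaps at most $\ell$. Let $s$ be a jump time, with $\tau_i=\tau'_j=s$. If $s\le t$, then $\tau_i(t)=s$. If $s\ge t$, then $\tau_{\max\{i,j\}}(t)=s$. Thus $\tau(t)\in D$.

As $t$ decreases from $T$ to $0$, we obtain a homotopy from the identity of $D$ to $\tau\mapsto\min\{\tau,\tau'\}$. Exchanging $\tau$ and $\tau'$ in the formula joins this map to the constant $\tau'$. $\square$

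We next show that the durations can be changed drastically with little effect, provided that certain linear moments are preserved. Let $z=(\sigma,\theta)$ have $q$ pieces. Let $\nu:[0,1]\to[0,T]$ be the piecewise linear time scaling with $\nu(i/q)=\tau_i$, and let $\tilde u:=\sigma^i$ on $((i-1)/q,i/q)$. The transformed state $\tilde x(s|z):=x(\nu(s)|u_z)$ satisfies $d\tilde x=f(\tilde x,\tilde u)\,d\nu$.

Let $\psi_0,\dots,\psi_N$ be the hat functions of the grid $t_j=jT/N$. For another duration vector $\theta'$, with time scaling $\nu'$, define
$$M_j(z)\theta':=\int_0^1\psi_j(\nu(s))F(s)\,d\nu'(s),\qquad F(s):=\big(1,f(\tilde x(s|z),\tilde u(s))\big)\in\mathbb R^{n+1}.$$
This expression is linear in $\theta'$ and continuous in $z$.

**Lemma 5.3.** Let $z'=(\sigma,\theta')$, where $\theta'\in\Theta^q_\ell$ and
$$\sum_{j=0}^N|M_j(z)(\theta'-\theta)|\le1/N.\tag{5.1}$$
Then $|J(u_{z'})-J(u_z)|\le C/N$ and $|v_i(z')-v_i(z)|\le C/N$ for all $i$.

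*Proof.* Fix $s$, and choose $j$ with $\nu(s)\in[t_j,t_{j+1}]$. Since $\nu$ is monotone,
$$\Big|\chi_{[0,s]}-\sum_{i\le j}\psi_i\circ\nu\Big|\le(\psi_j+\psi_{j+1})\circ\nu.$$
The right side has integral at most $2T/N$ with respect to $d\nu$. By the first components in (5.1), its integral with respect to $d\nu'$ is at most $(2T+1)/N$. Using (5.1) again, we obtain $|\int_0^sF\,d(\nu'-\nu)|\le C/N$. Therefore
$$|\tilde x(s|z')-\tilde x(s|z)|\le\frac CN+C\int_0^s|\tilde x(\cdot|z')-\tilde x(\cdot|z)|\,d\nu'.$$
The measure $d\nu'$ has mass $T$, so Gronwall's inequality bounds the left side by $C/N$. Both conclusions follow. $\square$

## 6 Convergence of the sublevel sets

A homotopy $g_s:Q\to\mathcal F$ is called an *$\varepsilon$-homotopy* if $|J(g_s(\xi))-J(g_0(\xi))|\le\varepsilon$ for all $s$ and $\xi$. Our main result is the following. Note that the prescribed controls on $A$ may already use all $p$ pieces.

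**Theorem 6.1.** Under Assumptions 2.1–2.3 and 3.1, there are constants $C$ and $p_0$ with the following property. Let $(Q,A)$ be a compact polyhedral pair with $\dim Q\le k\le p-p_0$. Suppose that $g:Q\to\mathcal F$ and $G_0:A\to\Lambda^p_\ell$ satisfy $u_{G_0}=g$ on $A$. Then $G_0$ extends to a map $G:Q\to\Lambda^p_\ell$ such that $g$ is joined to $u_G$ by a $C/(p-k)$-homotopy that is stationary on $A$.

*Proof.* Let $N$ be the largest integer with
$$k+(N+1)(n+1)+m\le p.\tag{6.1}$$
If $p_0$ is large, then $N\ge(p-k)/(2n+2)$. It therefore suffices to construct a $C/N$-homotopy.

*Step 1: Passing to many pieces.* Let $\eta\le1/N$ be small. Cover $Q$ by finitely many open sets $O_\alpha$, with controls $u_\alpha\in g(O_\alpha)$, such that
$$\|g(\xi)-u_\alpha\|_1\le\eta,\qquad\|x(\cdot|g(\xi))-x(\cdot|u_\alpha)\|_\infty\le\eta/2,\qquad\xi\in O_\alpha.\tag{6.2}$$
A subordinate partition of unity is a map $\phi$ into the complex $\mathcal N$ of Lemma 3.4. The family $g_1:=\mu\circ\phi$ is within $C\eta$ of $g$.

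Choose a neighbourhood of $A$ with a retraction $\varrho$ onto $A$, so small that $g\circ\varrho$ is within $\eta$ of $g$ on it. Let $\zeta:Q\to[0,1]$ equal $1$ on $A$ and be supported in this neighbourhood. There, replace $g_1$ by $S(g_1,g\circ\varrho,\zeta)$. The new family lies in some $\mathcal F^q$ with $q\ge p$. It equals $g$ on $A$ and is within $C\eta$ of $g$ everywhere.

Append $q-p$ pieces of zero duration and fixed height to $G_0$, and apply Lemma 5.2. We obtain a map $z=(\sigma,\theta):Q\to\Lambda^q_\ell$ such that $u_z$ is within $C\eta$ of $g$. On $A$, we have $u_z=g$ and at most $p$ durations are positive. Lemma 3.3 joins $g$ to $u_z$ by a $C\eta$-homotopy that is stationary on $A$.

*Step 2: Selecting sparse durations.* For $\xi\in Q$, consider the polytope
$$\mathcal P_\xi:=\{\theta'\in\Theta^q_\ell:\ M_j(z(\xi))(\theta'-\theta(\xi))=0\ \text{ for all }j,\quad\theta_i'v_i(z(\xi))=0\ \text{ for all }i\}.$$
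It contains $\theta(\xi)$. Let $Y\subset\Theta^q_\ell$ be the polyhedron of vectors with at most $p$ positive entries, and put $E_\xi:=\mathcal P_\xi\cap Y$. These sets are the sections of a closed subset of $Q\times Y$, and each is a union of faces of $\mathcal P_\xi$.

We claim that $E_\xi$ contains the $k$-skeleton of $\mathcal P_\xi$. There are $(N+1)(n+1)$ scalar moment equations, and they imply $\sum_i\theta'_i=T$. At a point of $\mathcal P_\xi$, the entries lying in $(0,\ell)$ can be varied in both directions, subject only to these equations. On the $k$-skeleton, there are thus at most $k+(N+1)(n+1)$ such entries. Fewer than $m$ entries equal $\ell$. The claim now follows from (6.1). Since $\mathcal P_\xi$ is contractible, $E_\xi$ is $(k-1)$-connected.

By Lemma 5.1, there is a map $\theta^*:Q\to Y$, equal to $\theta$ on $A$, for which
$$\sum_j|M_j(z)(\theta^*-\theta)|\qquad\text{and}\qquad\omega:=\max_i\theta_i^*v_i(z)$$
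are uniformly as small as we please. Put $\theta':=\operatorname{Tr}(\theta^*,\sqrt\omega)$. Then $\theta'$ takes values in $Y$ and equals $\theta$ on $A$, where $\omega=0$. We may also assume that it satisfies (5.1) and
$$\theta_i'>0\ \Longrightarrow\ v_i(z)\le\sqrt\omega\le1/N.\tag{6.3}$$

*Step 3: Moving to the new durations.* Let $z_s:=(\sigma,(1-s)\theta+s\theta')$, and define
$$e:=\sqrt\omega+\max_i\max_{0\le s\le1}|v_i(z_s)-v_i(z)|.$$
This function is continuous on $Q$ and vanishes on $A$. Each $z_s$ satisfies (5.1), so Lemma 5.3 gives $e\le C/N$, with $C$ independent of $q$. In particular, $e\le e_0$ if $p_0$ is large.

By (6.3) and the feasibility of $z$, every piece of $z_s$ with positive duration has violation at most $e$. Hence, by (3.3), the homotopy $R(z,se)$ followed by the homotopy $R(z_s,e)$ stays in $\Lambda^q_\ell$. It is stationary on $A$, and by Lemmas 3.1 and 5.3 it changes the cost by at most $C/N$.

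At its end, at most $p$ durations are positive, so the controls lie in $\mathcal F^p$. Lemma 5.2 gives an extension $G:Q\to\Lambda_\ell^p$ of $G_0$ whose controls are arbitrarily close to these. Lemma 3.3 supplies the last part of the homotopy. $\square$

When no values are prescribed, the dimension of the family does not matter.

**Theorem 6.2.** Under the same assumptions, and after enlarging $C$ and $p_0$, the following holds for $p\ge p_0$. For every compact metric space $Q$, every map $g:Q\to\mathcal F$ is joined by a $C/p$-homotopy to $u_G$ for some map $G:Q\to\Lambda_\ell^p$.

*Proof.* Let $N:=\lfloor p/(2n)\rfloor$. Sampling the state of $g(\xi)$ at the times $T/N,2T/N,\dots,T$ gives a map $Q\to\mathbb R^{nN}$. Cover $\mathbb R^{nN}$ by open sets of diameter at most $1/N$, with no point in more than $nN+1$ of them. Pull this cover back to $Q$ and take a finite subcover. Choose a value of $g$ on each of its members.

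The states are uniformly Lipschitz in time. Hence this cover satisfies the second inequality in (6.2) with $\eta=C/N$. Take another cover that satisfies both inequalities with the same $\eta$. Apply Lemma 3.4 to the controls of both covers together, and let $\phi'$ and $\phi$ be partitions of unity for the first and second covers.

For each $\xi$, the points $\phi(\xi)$ and $\phi'(\xi)$ lie in a common simplex of $\mathcal N$. Lemma 3.3 joins $g$ to $\mu\circ\phi$, and linear interpolation in $\mathcal N$ joins $\mu\circ\phi$ to $\mu\circ\phi'$. Both are $C/N$-homotopies.

The map $\phi'$ takes values in the $nN$-skeleton of $\mathcal N$, and $nN\le p/2$. Apply Theorem 6.1 to the restriction of $\mu$ to this skeleton, with $A=\emptyset$, and compose with $\phi'$. $\square$

**Corollary 6.1.** Under the same assumptions, there are $C$ and $p_0$ such that the following statements hold for all $c\in\mathbb R$ and $p\ge p_0$.

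(i) For every $k$, the image of $H_k(\mathcal F(c))$ in $H_k(\mathcal F(c+C/p))$ is contained in the image of $H_k(\Lambda^p_\ell(c+C/p))$.

(ii) If $k\le p-p_0$, then every class in $H_k(\Lambda_\ell^p(c))$ that vanishes in $\mathcal F(c)$ also vanishes in $\Lambda^p_\ell\big(c+C/(p-k)\big)$.

The coefficients are arbitrary. The same statements hold for free homotopy classes of $k$-spheres.

*Proof.* Every singular homology class is carried by a map from a compact polyhedron, so (i) follows from Theorem 6.2. A class as in (ii) is the boundary of a relative class in the mapping cylinder of $\Lambda^p_\ell(c)\to\mathcal F(c)$. That relative class is carried by a map from a compact polyhedral pair of dimension at most $k+1$, to which Theorem 6.1 applies. For homotopy classes, use $Q=S^k$ in (i) and $(Q,A)=(D^{k+1},S^k)$ in (ii). $\square$

We call the nonzero classes in (ii) *artificial*.

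**Remark 6.1.** The pass level between two feasible points is the infimum, over feasible paths joining them, of the largest cost on the path. By Theorem 6.1 with $Q=[0,1]$, the pass level between any two points of $\Lambda^p_\ell$ exceeds their pass level in Problem P by at most $C/p$.

Suppose in particular that $f$ is affine, $h$ is concave and $\Phi$ is convex. Then each $\mathcal F(c)$ is convex, so all reduced homology of $\Lambda^p_\ell(c)$ is artificial. For $p\ge p_0$, every feasible point can then be joined to a global minimizer of Problem $\tilde{\mathrm P}^p_\ell$ by a feasible path on which the cost exceeds its initial value by at most $C/p$.

**Remark 6.2.** Theorems 4.1 and 6.2, with $p$ large, show that every sphere in $\mathcal F$ is null-homotopic. If $U_0$ is disconnected, then (4.1) gives $\tilde H_{p-m}(\Lambda^p_\ell)\ne0$. These classes are artificial and never vanish. Thus the range $k\le p-p_0$ is optimal up to the value of $p_0$.

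## 7 Examples

In these examples, time and running costs are included as states, and $\Psi$ is a box in which $0\le t\le T$. Assumptions 2.1–2.3 hold in each case.

**Example 7.1 (the order $1/p$ in each fixed degree).** Fix $k\ge0$. Let $T=1$ and $(u,w)\in[0,2]\times[-1,1]^{k+1}$, and consider
$$\dot y=w,\quad y(0)=0,\qquad h=u-t^2+|y|^2,\qquad J=\int_0^1h\,dt.$$
The constant controls $(0,w)$ with $|w|=1$, written on the uniform grid, form a $k$-sphere in $\Lambda^p_\ell(0)$. This sphere bounds a disc in $\mathcal F(0)$, given by constant $w$ with $|w|\le1$ and $u(t)=t^2(1-|w|^2)$.

Now take any disc in $\Lambda^p$ that fills the sphere. The terminal value $y(1)$ is the identity map on the boundary, so it vanishes at some point of the disc. For the corresponding control, $t^2-|y(t)|^2$ passes from $0$ to $1$ with Lipschitz constant $2k+4$. Let $o_i$ be its oscillation on the $i$th piece. On that piece, $h$ is nonnegative and has the same oscillation and Lipschitz constant. Since $\sum_io_i\ge1$,
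$$J\ge\sum_i\frac{o_i^2}{4k+8}\ge\frac1{(4k+8)p}.$$
Below this level, $y(1)$ never vanishes, so the sphere is also nontrivial in homology. The order in Corollary 6.1(ii) is therefore optimal for each fixed $k$.

**Example 7.2 (dependence on the degree).** Let $T=1$, $u\in[-2,2]$, $h=u^2-1-t$ and $J=\int_0^1h\,dt$. Each $\mathcal F(c)$ with $c\ge0$ is contractible: decrease $|u|$ to $\sqrt{1+t}$, and then overwrite the control from the left with $+\sqrt{1+t}$. Every feasible $z$ has cost at least $\frac12\sum_i\theta_i^2\ge1/(2p)$. Since $\mathcal F(0)$ is nonempty, the order in Theorem 6.2 is optimal.

Let $\max\{m,2\}\le N\le p$, and put $\mathcal Z:=\mathcal Z^p_N([-1,1],\{\pm1\})$. The computation of (4.1) gives $\tilde H_{p-N}(\mathcal Z)\neq0$. Write $[\,\cdot\,]$ for projection onto $[-1,1]$. For $\xi\in\mathcal Z$, define
$$\gamma_i=\max\{2|\xi_i|-1,0\},\qquad\theta_i=\gamma_i\Big/\sum_j\gamma_j,\qquad\sigma^i=[2\xi_i]\sqrt{1+\tau_i}.$$
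Since $\theta_i\le1/N$, this maps $\mathcal Z$ into $\Lambda^p_\ell(1/(2N))$.

If $c<1/(2N-2)$, every point of $\Lambda^p_\ell(c)$ has at least $N$ positive durations. Hence $z\mapsto([\sigma^1],\dots,[\sigma^p])$ maps this set into $\mathcal Z$. The composite $\mathcal Z\to\mathcal Z$ fixes every coordinate equal to $\pm1$, so it is linearly homotopic to the identity. Thus there is an artificial class of degree $k=p-N$ that survives every rise in level smaller than
$$\frac1{2(p-k)(p-k-1)}.$$
In particular, $C/(p-k)$ cannot be replaced by $C/p$ in Corollary 6.1(ii).

**Example 7.3 (the bound on the durations is needed).** Let $T=4$. For $p\ge2$, put $\tau_i^p=i/(p-1)$ for $0\le i<p$, and $\tau^p_p=4$. Put $b_i^p=1/(2p)$ for even $i$, and $b^p_i=1/(2p+1)$ for odd $i$. The set
$$D:=\big([0,4]\times\{0\}\big)\cup\bigcup_{p\ge2}\bigcup_{i=1}^p[\tau^p_{i-1},\tau^p_i]\times\{b^p_i\}$$
is closed. Choose a smooth function $\varphi:\mathbb R^2\to[0,1/4]$ that vanishes exactly on $D$. For $(u_1,u_2)\in[-4,4]\times[0,1]$, consider
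$$\dot y=\varphi(t,u_2),\quad y(0)=0,\qquad h=1-\big(u_1-(1+\sin y)\cos\pi t\big)^2,\qquad J=0.$$
Where $h=0$, we have $|u_1|\le3$ and $\partial h/\partial u_1\ne0$, as Assumption 2.3 requires.

Let $\mathcal C\subset\Lambda^p$ consist of the points with knots $\tau^p_i$ and heights $\sigma^i_2=b^p_i$. This set is closed, and it contains the point with $u_1\equiv0$. We show that it is also open in $\Lambda^p$.

If $z\in\Lambda^p$ is near $\mathcal C$, its last piece contains $t=3$ and $t=4$. Feasibility gives $\sin y(4)\le\sigma_1^p\le-\sin y(3)$. Since $0\le y\le1$, it follows that $y(4)=0$, so the graph of $u_2$ lies in $D$. The levels $b^p_i$ are isolated, and therefore $\sigma_2^i=b_i^p$. The $i$th piece must then lie in $[\tau^p_{i-1},\tau_i^p]$. As the pieces cover $[0,4]$, we conclude that $z\in\mathcal C$.

The zero control is feasible and does not come from $\mathcal C$. Hence $\Lambda^p$ is disconnected for every $p\ge2$, although $\mathcal F$ is path connected by Remark 6.2. So Theorems 4.1 and 6.1 both fail without a bound on the durations.

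## Conclusion

Under a constraint qualification and a fixed bound on the durations, the homotopy type of the time-scaled feasible set is determined by $U_0$, $p$ and $m$. Its sublevel sets contain the topology of the original sublevel sets up to a shift of order $1/p$. Artificial classes of degree $k\le p-p_0$ disappear after a shift of order $1/(p-k)$.

The first order is optimal, and so is the second for each fixed $k$. We have not determined the exact order when $k$ grows with $p$; Example 7.2 gives a lower bound of order $(p-k)^{-2}$. Active pure state constraints and terminal constraints are not covered.

## Appendix

**Proof of Lemma 5.1.** Use the maximum metric on $Q\times Y$. We first show that for each $\eta>0$ there is a $\delta(\eta)\in(0,\eta)$ with the following property. If $\Delta\subset Q$ is a simplex of positive dimension and diameter less than $\delta(\eta)$, then any map $\partial\Delta\to Y$ with graph within $\delta(\eta)$ of $E$ extends over $\Delta$ with graph within $\eta$ of $E$.

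Fix $\xi\in Q$. Since $E_\xi$ and $Y$ are compact ENRs, some neighbourhood $V_\xi$ of $E_\xi$ in $Y$ deforms into $E_\xi$ inside the $\eta$-neighbourhood of $E_\xi$ in $Y$. Every sphere of dimension at most $k-1$ in $V_\xi$ therefore contracts inside that $\eta$-neighbourhood.

Since $E$ is closed, there is an $r_\xi\in(0,\eta/2)$ such that $y\in V_\xi$ whenever $|\xi'-\xi|<2r_\xi$ and $(\xi',y)$ is within $r_\xi$ of $E$. Cover $Q$ by finitely many balls $B(\xi,r_\xi)$, and let $\delta(\eta)$ be the least radius. The simplex $\Delta$ lies in one of the doubled balls, so its boundary is mapped into the corresponding $V_\xi$. The contraction gives the required extension.

Now put $\eta_k=\eta$ and $\eta_{j-1}=\delta(\eta_j)$. Triangulate $(Q,A)$ with mesh less than $\eta_0$. Keep the given map on $A$, and send every other vertex $\xi$ to a point of $E_\xi$. By induction on $j$, the map extends over the $j$-skeleton with graph within $\eta_j$ of $E$. $\square$
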